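# Variance Decides Positive Almost-Sure Termination of Nonsingular Integer Loops with Martingale Guards

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic loop whose guard is a martingale makes no progress in expectation, yet it can be positively almost-surely terminating (PAST). We determine when this happens for loops that run while one linear form is positive and, in each iteration, apply one of finitely many nonsingular integer matrices, drawn with fixed rational probabilities. The matrices need not commute or be triangular.

If the guard value $Y_n$ is a martingale, the loop is PAST exactly when $\mathrm{Var}(Y_n)$ grows faster than $n^2$. More precisely, there are two cases. Either $\mathbb E(Y_n^2)=\Theta(n^m)$ for an integer $m$, and the loop survives $n$ steps with probability $\Theta(n^{-m/2})$. Or the variance outgrows every polynomial, and this probability is $O(\exp(-cn^{1/3}))$, where the exponent $1/3$ is optimal. If the guard has non-positive drift while the loop runs and is not a martingale, the loop is always PAST. For these loops, almost-sure termination (AST) and PAST on a given input are decidable in polynomial time. With singular integer matrices, both problems are undecidable even for martingale guards.

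## 1 Introduction

A probabilistic program is AST if it stops with probability one, and PAST if its expected number of steps is finite. PAST is usually proved with a ranking supermartingale, an expression that decreases by a fixed amount in expectation [5]. The natural candidate is the expression in the loop guard. When that expression is a martingale, it does not decrease at all, and termination is caused by fluctuations alone. *We show that for loops with nonsingular integer updates, the variance of such a guard determines whether the loop is PAST.*

Winkler and Kovács [22] studied this effect for polynomial random walks, whose $n$-th step is one of two polynomials in $n$. They proved PAST when the degree of the steps exceeds both the degree of the drift and a threshold depending on the branching probability. They asked about more complex updates and about hardness of deciding PAST. Their argument relies on independent steps and normal approximation. Both fail once the step size depends on the random state, as in Figure 1.

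```
(a, b, y) ← (1, 1, 1)
while y > 0 do
    (a, b, y) ← (a + b, b, y + a)  ⊕_{1/2}  (a, b − a, y − a)
end while
```
**Fig. 1.** A loop with a martingale guard and non-commuting updates.

Here $\oplus_{1/2}$ selects each side with probability $1/2$. The same coin moves $y$ and changes all later step sizes. The steps grow exponentially on some runs and stay bounded on others. The variance of $y$ is easy to compute, but a large variance could be caused by a few rare runs, and would then say nothing about termination.

*Our approach.* We show that, for nonsingular integer matrices, rare runs cannot mislead the variance test. The group generated by the updates obeys a dichotomy (Lemma 4). In the first case, the state leaves every ball of radius $h$ within about $\log^2h$ steps, while a martingale guard is unlikely to survive until the state is that large (Section 3.1). In the second case, the loop is unipotent when sampled at suitable random times. All its moments are then comparable, and the variance gives the true scale of the fluctuations (Section 3.2).

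*Our contributions.* For single loops with nonsingular integer updates, constant rational branching probabilities and one linear guard, we prove the following.

- For martingale guards, the stopping time has a tail of exact order $n^{-m/2}$ or at most $C\exp(-cn^{1/3})$, according to the growth of the variance (Theorem 1). The upper bounds tolerate a drift of lower polynomial order.
- We characterize AST and PAST for guards whose drift is of such lower order or is non-positive (Theorem 2). The characterization can be checked in polynomial time (Theorem 3). It also applies to solvable polynomial updates and to strongly connected finite control, under the same integrality and nonsingularity conditions (Lemma 1).
- The conditions on the matrices are needed. Singular matrices make AST and PAST undecidable (Theorem 4), and for rational matrices the variance criterion is false (Example 4).

Proofs are given in the Appendix.

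## 2 Nonsingular Integer Loops and Their Growth

We write $\mathbb E(X;E)$ for the expectation of $X$ times the indicator of $E$, and $\|X\|_q$ for the $L^q$ norm. Vectors carry the Euclidean norm and matrices the operator norm. The positive constants $c,C$ may depend on the loop and its input, and may change from line to line.

### 2.1 Programming Model

```
x ← x_0
while ℓ(x) > 0 do
    x ← A_i x   with probability p_i   (i = 1, …, s)
end while
```
**Fig. 2.** A nonsingular integer loop.

A *nonsingular integer loop* is a program as in Figure 2, where $A_i\in\mathbb Z^{d\times d}$, $\det A_i\ne0$, the $p_i$ are positive rationals with sum $1$, $\ell$ is a rational linear form, and $x_0\in\mathbb Z^d$ satisfies $\ell(x_0)>0$. Affine loops are included, by means of a variable that is constantly $1$. Put $p_*=\min_i p_i$.

A *word* $w$ is a finite sequence of branches. We write $|w|$ for its length and identify it with the product of its matrices. For a linear form $f$, the form $fw$ is $x\mapsto f(wx)$. The states $wx_0$ are *reachable*.

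We let the updates continue after the guard fails. Let $g_n$ be the product of the first $n$ random matrices and $x_n=g_nx_0$. Let $\mathcal F_n$ be generated by the first $n$ choices.

**Definition 1 (Stopping time, drift and martingale part).** Put $Y_n=\ell(x_n)$ and $T=\inf\{n:Y_n\le0\}$. With $\delta=\sum_ip_i\,\ell A_i-\ell$, the *drift* and the *martingale part* of the guard are
$$D_n=\delta(x_n)=\mathbb E(Y_{n+1}-Y_n\mid\mathcal F_n),\qquad M_n=Y_n-\sum_{k<n}D_k .$$
The loop is *fair* if $\delta$ vanishes on all reachable states, that is, if $Y_n$ is a martingale.

We may add a variable that starts at $0$ and accumulates a fixed integral multiple of $\delta$. This keeps the matrices integral and nonsingular. We can therefore assume $M_n=\mu(x_n)$ for a rational form $\mu$ with $\sum_ip_i\,\mu A_i=\mu$.

**Lemma 1 (Richer loop bodies).** The following loops, with rational probabilities and integer inputs, can be rewritten as nonsingular integer loops without changing the law of $(Y_n,D_n)_{n\ge0}$.

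(a) *Solvable polynomial loops.* The guard expression is a rational polynomial and the variables are split into groups $x^{(1)},x^{(2)},\dots$. Branch $i$ performs
$$x^{(j)}\gets B_{ij}x^{(j)}+q_{ij}(x^{(1)},\dots,x^{(j-1)}),$$
with nonsingular integer matrices $B_{ij}$ and integer polynomials $q_{ij}$.

(b) *Loops with finite control.* The control location follows an irreducible finite Markov chain. Each transition applies a nonsingular integer matrix, and the guard form may depend on the location.

### 2.2 Orders of Growth

**Definition 2 (Order).** The *order* of a rational linear form $f$ is
$$\operatorname{ord}f=\inf\{r:\mathbb E(f(x_n)^2)=O(n^r)\}\in[-\infty,\infty].$$
Throughout, $m=\operatorname{ord}\mu$.

For a fair loop, $\mathbb E(M_n^2)=Y_0^2+\mathrm{Var}(Y_n)$, so $m$ measures the growth of the variance of the guard.

**Lemma 2 (Properties of orders).** Let $f$ be a rational form that is nonzero on some reachable state. Put $v_n=\mathbb E(f(x_n)^2)$ and $F(z)=\sum_nv_nz^n$.

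(a) From every reachable state, some word of length less than $d$ leads to a state where $f\ne0$.

(b) The function $F$ is rational. If it has a pole in $(0,1)$, then $\operatorname{ord}f=\infty$. Otherwise it has a pole at $1$, say of multiplicity $r+1$. Then $\operatorname{ord}f=r$, $v_n=O(n^r)$ and $\sum_{k\le n}v_k=\Theta(n^{r+1})$.

(c) We have $\operatorname{ord}(fw)\le\operatorname{ord}f$ for every word $w$.

(d) If $m<\infty$, then $\mathbb E(M_n^2)=\Theta(n^m)$ and $\operatorname{ord}(\mu A_i-\mu)\le m-1$ for all $i$.

In particular, a form of negative order vanishes on all reachable states. Thus $m=0$ means that $M_n$ is constant.

### 2.3 A Growth Dichotomy

We first discard the directions of the state space that are never reached or never observed. Let $\mathcal S$ be a finite set of rational forms containing $\mu$. The loop is *reduced for* $\mathcal S$ if the reachable states span $\mathbb Q^d$ and the forms $fw$, with $f\in\mathcal S$ and $|w|<d$, span the dual space.

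**Lemma 3 (Reduction).** Every nonsingular integer loop can be replaced by one that is reduced for $\mathcal S$, without changing the processes $f(x_n)$ for $f\in\mathcal S$.

**Lemma 4 (Growth dichotomy).** Let $G$ be the group generated by $A_1,\dots,A_s$. One of the following holds.

(E) The loop is *expanding*: there is $c>0$ such that, for all large $t$,
$$\mathbb P\Big(\max_{k\le t}\|g_k\|\ge e^{c\sqrt t}\Big)\ge\tfrac12 .$$

(U) The loop is *virtually unipotent*: $G$ has a normal subgroup $H$ of finite index that is upper unitriangular in some complex basis, and $\|w\|\le C(1+|w|)^d$ for all words $w$.

## 3 Variance and Termination

We treat the two cases of Lemma 4 separately and combine them in Section 3.3.

### 3.1 Expanding Loops

Case (E) concerns matrices. Integrality transfers it to states, uniformly in the starting point.

**Lemma 5 (Fast escape).** If a reduced loop is expanding, then for all $h\ge2$ and all $n$,
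$$\mathbb P(\|x_k\|\le h\text{ for all }k\le n)\le C\exp(-cn/\log^2h).$$
Consequently, a loop that is reduced for a set of forms of finite order is virtually unipotent.

Next we show that the state rarely becomes large before the guard fails. Optional stopping alone does not give this, because the last step may overshoot zero by an enormous amount. However, whenever the state is much larger than the guard value, the loop has a fixed chance of stopping within $d$ steps.

**Lemma 6 (Size of the state before termination).** Let the loop be reduced for $\{\mu\}$, and let $T_b=\inf\{n:M_n\le-b\}$. There are $a,C>0$ such that, for all $b\ge1$,
$$\mathbb E\Big(\sup_{n<T_b}\|x_n\|^a\Big)\le Cb^a .$$

### 3.2 Virtually Unipotent Loops

In this subsection we assume (U). Let $0=\tau_0<\tau_1<\cdots$ be the times at which $g_n\in H$. The *blocks* $u_k=g_{\tau_k}g_{\tau_{k-1}}^{-1}$ are independent and identically distributed. Their lengths are return times of a finite Markov chain and have exponential tails. Hence $\|u_k\|$ has all moments. We put $\bar u=\mathbb E(u_1)$ and call $\hat x_k=x_{\tau_k}$ the *sampled chain*.

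**Lemma 7 (Comparable moments).** For every $q\ge2$ there is $C_q$ such that, for all linear forms $f$, all $x\in\mathbb R^d$ and all $k$,
$$\|f(u_k\cdots u_1x)\|_q\le C_q\|f(u_k\cdots u_1x)\|_2 .$$

The matrix $\mathbb E(u_1\otimes u_1)$ is unipotent, so $\mathbb E(f(\hat x_k)^2)$ is a polynomial in $k$. Its degree is the *weight* $\operatorname{wt}f$, which is $-\infty$ for the zero polynomial.

**Lemma 8 (Weights).**

(a) For every form $f$ and every possible block $u$,
$$\operatorname{wt}(f(u-I))\le\operatorname{wt}f-1,\qquad \operatorname{wt}(f(\bar u-I))\le\operatorname{wt}f-2 .$$

(b) For rational $f$ we have $\operatorname{wt}f\le\operatorname{ord}f$. Moreover, $\operatorname{wt}\mu=m$.

These two lemmas give three estimates, which take the place of normal approximation.

**Lemma 9 (Fluctuation estimates).** Let $f$ be a rational form.

(a) If $\operatorname{ord}f\le r$ and $\varepsilon>0$, then
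$$\mathbb E\big(|f(x_n)|;\ |f(x_n)|>(n+1)^{r/2+\varepsilon}\big)\le C(n+1)^{-2}.$$

(b) If $\operatorname{wt}f=r\ge1$, there is $c>0$ such that, for all $n$ and all $t\ge1/c$,
$$\mathbb P\Big(\max_{0\le k\le t}|f(x_{n+k})|\ge ct^{r/2}\ \Big|\ \mathcal F_n\Big)\ge c .$$

(c) Let $\operatorname{wt}f=r\ge1$, and let $\kappa$ be a stopping time for $(\mathcal F_{\tau_k})_k$ with $\mathbb P(\kappa>k)=O(k^{-r/2})$. Then for some $q>1$,
$$\mathbb E(|f(\hat x_k)|^q;\ \kappa>k)=O(k^{(q-1)r/2}).$$

### 3.3 Bounding the Stopping Time and PAST

**Definition 3 (Drift conditions).** The drift is *negligible* if $\operatorname{ord}\delta<\infty$ and $\operatorname{ord}\delta\le m-3$. It is *non-positive* if $D_n\le0$ whenever $n<T$.

Fair loops satisfy both conditions.

**Theorem 1 (Tail of the stopping time).** Consider a nonsingular integer loop with negligible drift.

(a) If $m<\infty$, then $\mathbb P(T>n)=O(n^{-m/2})$. If moreover $D_n\ge0$ whenever $n<T$, in particular if the loop is fair, then
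$$\mathbb P(T>n)=\Theta(n^{-m/2}).$$

(b) If $m=\infty$, then $\mathbb P(T>n)\le C\exp(-cn^{1/3})$.

**Theorem 2 (PAST of nonsingular integer loops).** Consider a nonsingular integer loop whose drift is negligible or non-positive. The upper bounds of Theorem 1 hold, and:

1. if the loop is fair and $m=0$, it never terminates;
2. if the loop is fair and $m\in\{1,2\}$, it is AST but not PAST;
3. in all other cases, it is PAST.

In particular, a fair loop is PAST if and only if $\mathrm{Var}(Y_n)/n^2$ is unbounded.

*Example 1 (PAST of Figure 1).* The loop is fair. One iteration multiplies $\mathbb E(a^2+b^2)$ by $3/2$, and $\mathbb E(a_{n+1}^2\mid\mathcal F_n)\ge(a_n^2+b_n^2)/6$. Hence $\mathrm{Var}(Y_n)=\sum_{k<n}\mathbb E(a_k^2)$ grows exponentially and $m=\infty$. The loop is PAST.

*Example 2 (Steps driven by a random walk).* For
$$(z,y)\gets(z+1,\,y+z^k)\oplus_{1/2}(z-1,\,y-z^k)$$
with guard $y>0$, we have $m=k+1$. Thus $\mathbb P(T>n)=\Theta(n^{-(k+1)/2})$, and the loop is PAST exactly when $k\ge2$.

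*Example 3 (Polynomial random walks).* Take a walk of [22] with rational data, steps of degree $k\ge1$ and drift of degree less than $k$. After scaling the walk, Lemma 1(a) applies, with $m=2k+1$ and $\operatorname{ord}\delta\le2k-2=m-3$. Hence $\mathbb P(T>n)=O(n^{-k-1/2})$ for every branching probability. In this case the steps are independent, and the exponent already follows from [7].

**Higher moments of the stopping time.** For a fair loop and $\alpha>0$, Theorem 1 shows that $\mathbb E(T^\alpha)<\infty$ if and only if $\alpha<m/2$.

## 4 Decision Procedure and Its Limits

### 4.1 Deciding Termination

The group $G$ is needed only in the proofs. The criterion itself uses second moments.

**Theorem 3 (Decision procedure).**

(a) Given a nonsingular integer loop as in Figure 2, one can compute $m$ and $\operatorname{ord}\delta$ in polynomial time. Hence fairness and negligibility are decidable in polynomial time. So are AST and PAST for loops whose drift is negligible or is promised to be non-positive.

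(b) From $\ell$, the $A_i$ and the $p_i$, one can compute a subspace $W\subseteq\mathbb Q^d$ with the following property. On an input $x_0$ for which $\ell(x_0)>0$ and the drift is negligible or non-positive, the loop fails to be PAST exactly when $x_0\in W$.

Suppose that one of the drift conditions holds on every integer input in a rational polyhedron that satisfies the guard. By (b), PAST on all these inputs then reduces to integer linear programming. For the loops of Lemma 1, the rewriting may increase the size exponentially, and we claim only decidability on a given input.

### 4.2 Necessity of the Hypotheses

**Theorem 4 (Singular updates).** If the integer matrices in Figure 2 may be singular, AST and PAST on a given input are undecidable, even when $\sum_ip_i\,\ell A_i=\ell$.

*Example 4 (Integrality).* Let $z\gets2z\oplus_{1/2}z/4$ and, with an independent fair coin, $y\gets y\pm z$. Start from $y=z=1$ and use the guard $y>0$. The variance of $y$ grows like $(65/32)^n$. But $\sum_nz_n<\infty$ almost surely, by the law of large numbers for $\log z_n$. Given $(z_n)$, the guard is a bounded martingale with positive initial value. So the loop is not even AST.

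*Example 5 (The exponent $1/3$).* Let $B=\begin{pmatrix}2&1\\1&1\end{pmatrix}$ and $z\gets Bz\oplus_{1/2}B^{-1}z$, starting from $z=(1,0)$. With an independent fair coin, add the first coordinate of $z$ to $y$ or subtract it. With guard $y>0$, this loop is fair and $m=\infty$.

The exponent of $B$ is a simple random walk. It stays in $[-n^{1/3},n^{1/3}]$ for $n$ steps with probability at least $e^{-Cn^{1/3}}$. Given any such path, $Y_k$ is a martingale bounded by $e^{Cn^{1/3}}$ up to time $n$. The inequality $Y_0\le\mathbb E(Y_n;T>n)$, applied conditionally, yields $\mathbb P(T>n)\ge e^{-C'n^{1/3}}$. So the exponent in Theorem 1(b) is optimal.

*Example 6 (The drift).* For a simple random walk $z$ with guard $z^2+1>0$, we have $m=2$ and $\operatorname{ord}\delta=0$, and the loop never stops. So $m-3$ cannot be replaced by $m-2$ in Definition 3. With no drift condition, loops with a single branch already express positivity of integer linear recurrence sequences [16].

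## 5 Related Work

Ranking supermartingales [5] prove PAST from a strict expected decrease, and their use on polynomial loops is automated in [13]. Rules that only need a non-strict supermartingale, such as [11], prove AST. Theorem 2 identifies a class in which a non-strict supermartingale also gives PAST, apart from explicit exceptions. The second moments it needs are of the kind computed by moment-based analyzers [14]. Finite moments of the stopping time, which Theorem 1 supplies, are an input to the invariant synthesis of [18].

Termination is decidable for constant probability programs [10], which add constants to their variables. Meyer and Giesl [12] decide PAST on all inputs for loops with two commuting, diagonalizable updates. They allow conjunctive guards and impose no drift condition, so their class and ours are incomparable. Our matrices need not commute or be diagonalizable, and we decide termination on a given input. The closest termination result is [22], from which we take the idea of deriving PAST from the growth of the variance.

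For independent centered steps under the Lindeberg condition, Denisov, Sakhanenko and Wachtel [7] show that the survival probability is the reciprocal of the standard deviation, up to a slowly varying factor. For random walks in cones, Denisov and Wachtel [8] obtain exact asymptotics, with an exponent equal to half the degree of a positive harmonic function. Our proof of Theorem 1(a) follows their general plan of combining repulsion from the boundary with a recursive overshoot estimate. We obtain only the order of the tail, but for dependent steps and without a limit theorem.

Several ingredients are adapted from the theory of random walks on groups. The use of non-amenability to force growth of matrix products goes back to Furstenberg [9]. Weights that count the mean twice appear in limit theorems on nilpotent groups [2]. The gap between $n^{-m/2}$ and $\exp(-cn^{1/3})$ parallels Varopoulos' gap for return probabilities [20], although we do not use that result. Lemma 7 is a standard hypercontractive inequality, compare [15].

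## 6 Conclusions

For nonsingular integer loops with a martingale guard, superquadratic growth of the variance is necessary and sufficient for PAST. Together with its extension to negligible and non-positive drift, this gives a polynomial-time decision procedure that needs no certificate. Singular updates make the problem undecidable. We leave open the decidability of PAST for martingale guards with nonsingular rational updates, and the existence of $\lim n^{m/2}\,\mathbb P(T>n)$ for fair loops with finite $m$.

## References

1. B. Bekka, P. de la Harpe, A. Valette. *Kazhdan's Property (T)*, Appendix G. Cambridge University Press, 2008.
2. T. Bénard, E. Breuillard. The central limit theorem on nilpotent Lie groups. arXiv preprint, 2023.
3. G. Birkhoff. Tres observaciones sobre el algebra lineal. *Univ. Nac. Tucumán Rev. A* 5, 1946.
4. D. L. Burkholder. Distribution function inequalities for martingales. *Ann. Probab.* 1, 1973.
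5. A. Chakarov, S. Sankaranarayanan. Probabilistic program analysis with martingales. CAV 2013.
6. S. de Oliveira, S. Bensalem, V. Prevosto. Polynomial invariants by linear algebra. ATVA 2016.
7. D. Denisov, A. Sakhanenko, V. Wachtel. First-passage times for random walks with non-identically distributed increments. *Ann. Probab.* 46, 2018.
8. D. Denisov, V. Wachtel. Random walks in cones. *Ann. Probab.* 43, 2015.
9. H. Furstenberg. Noncommuting random products. *Trans. Amer. Math. Soc.* 108, 1963.
10. J. Giesl, P. Giesl, M. Hark. Computing expected runtimes for constant probability programs. CADE 2019.
11. A. McIver, C. Morgan, B. L. Kaminski, J.-P. Katoen. A new proof rule for almost-sure termination. POPL 2018.
12. É. Meyer, J. Giesl. Deciding termination of simple randomized loops. arXiv:2506.18541, 2025.
13. M. Moosbrugger, E. Bartocci, J.-P. Katoen, L. Kovács. Automated termination analysis of polynomial probabilistic programs. ESOP 2021.
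14. M. Moosbrugger, M. Stankovič, E. Bartocci, L. Kovács. This is the moment for probabilistic loops. OOPSLA 2022.
15. E. Mossel, R. O'Donnell, K. Oleszkiewicz. Noise stability of functions with low influences: invariance and optimality. *Ann. of Math.* 171, 2010.
16. J. Ouaknine, J. Worrell. Positivity problems for low-order linear recurrence sequences. SODA 2014.
17. M. S. Paterson. Unsolvability in 3×3 matrices. *Stud. Appl. Math.* 49, 1970.
18. A. Schreuder, L. Winkler, L. Kovács, C.-H. L. Ong. Polynomial invariants for probabilistic transition systems with unbounded support. arXiv:2609.02446, 2026.
19. J. Tits. Free subgroups in linear groups. *J. Algebra* 20, 1972.
20. N. Varopoulos, L. Saloff-Coste, T. Coulhon. *Analysis and Geometry on Groups*. Cambridge University Press, 1992.
21. B. A. F. Wehrfritz. *Infinite Linear Groups*. Springer, 1973.
22. L. Winkler, L. Kovács. Positive almost-sure termination of polynomial random walks. arXiv:2504.19575, 2025.

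## A Appendix

### A.1 Correctness of the Growth Properties

Let $V$ be the rational span of the reachable states. We repeatedly use the following fact.

$$\text{For every reachable }x,\text{ the vectors }wx\text{ with }|w|<d\text{ span }V. \tag{1}$$

Indeed, the spans of $\{wx:|w|\le j\}$ increase strictly until they are invariant under all $A_i$, which happens by $j=d-1$. A subspace invariant under a nonsingular matrix is invariant under its inverse. So the final span contains $x_0$, and hence equals $V$.

**Proof of Lemma 1.** (a) We use the usual linearization [6]. Let $e\ge1$ bound the degrees of the $q_{ij}$, and assign degree $e^j$ to the variables of group $j$. Substituting a branch into a polynomial does not raise this degree. The monomials of degree at most that of the guard therefore evolve by integer matrices. Each branch is a bijection on rational states, so substitution is injective and these matrices are nonsingular.

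(b) Let $P$ be the transition matrix of the control. Let $(N_a)$ be a positive integer multiple of its stationary distribution. Replace location $a$ by $N_a$ copies, and move from a copy of $a$ to each copy of $b$ with probability $P_{ab}/N_b$. The new matrix is doubly stochastic, so it is a rational convex combination of permutation matrices [3].

Take one summand $\mathbb Z^d$ per copy. Store $x$ in the summand of the current copy and $0$ in the others. In each iteration, draw a permutation. For each copy, independently draw a transition between the two locations concerned, with its conditional probability. Move each summand as the permutation prescribes and apply the matrix of its transition. This map is integral and nonsingular. The guard form is the sum of the guard forms of the summands. ∎

**Proof of Lemma 2.** Part (a) follows from (1).

(b) With $\mathbf A=\sum_ip_i\,A_i\otimes A_i$, we have
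$$F(z)=(f\otimes f)(I-z\mathbf A)^{-1}(x_0\otimes x_0). \tag{2}$$
The nonzero values of $f$ on $\mathbb Z^d$ are bounded away from $0$. By (a), $\sum_{k\le n}v_k\ge cn$ for large $n$. So the radius of convergence $R$ of $F$ is at most $1$.

Since $|F(z)|\le F(|z|)$ for $|z|<R$, the point $R$ is a pole, and no pole on $|z|=R$ has higher multiplicity. If $R<1$, then $v_n$ is not polynomially bounded. If $R=1$ and the multiplicity is $r+1$, partial fractions give $v_n=O(n^r)$. For $F(z)/(1-z)$, the pole at $1$ has strictly the highest multiplicity on the unit circle. Hence $\sum_{k\le n}v_k=\Theta(n^{r+1})$.

(c) We have $\mathbb E(f(x_{n+|w|})^2)\ge p_*^{|w|}\,\mathbb E(f(wx_n)^2)$.

(d) Orthogonality of martingale increments gives
$$\mathbb E(M_n^2)=Y_0^2+\sum_{k<n}\sum_ip_i\,\mathbb E\big((\mu A_i-\mu)(x_k)^2\big).$$
The left side is non-decreasing, so it is $\Theta(n^m)$ by (b). Applying (b) to the sums on the right gives the second claim. ∎

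**Proof of Lemma 3.** Let $V_0$ consist of those $x\in V$ with $f(wx)=0$ for all $f\in\mathcal S$ and all words $w$. Both $V$ and $V_0$ are invariant under each $A_i$, so $A_i$ acts bijectively on $V/V_0$. The image of $V\cap\mathbb Z^d$ is an invariant lattice of full rank that contains the image of $x_0$. In a basis of this lattice, the induced matrices are integral and nonsingular.

The forms $fw$ span the dual of $V/V_0$. Words shorter than its dimension suffice, by the chain argument used for (1). ∎

**Proof of Lemma 4.** We use three classical facts.

- A finitely generated subgroup of $GL_d(\mathbb C)$ contains a non-abelian free group or has a solvable subgroup of finite index (Tits [19]).
- A solvable subgroup of $GL_d(\mathbb C)$ has a subgroup of finite index that is upper triangular in some basis (Lie–Kolchin–Mal'cev [21]).
- A countable group $G$ with a non-abelian free subgroup is not amenable. Equivalently, there are no unit vectors $\phi_j\in L^2(G)$ with $\|g\phi_j-\phi_j\|\to0$ for all $g\in G$, where $G$ acts by left translation [1].

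*Case 1: $G$ contains a non-abelian free group.* Consider the operator $\phi\mapsto\frac12\phi+\frac12\sum_ip_iA_i\phi$ on $L^2(G)$. If it had norm $1$, uniform convexity would give unit vectors with $\|A_i\phi_j-\phi_j\|\to0$ for all $i$, contradicting the third fact. So its norm is some $\rho<1$.

After $t$ steps, the corresponding lazy walk equals $g_K$, where $K\le t$ is an independent binomial variable. It takes each value with probability at most $\rho^t$. There are at most $(2h+1)^{d^2}$ integer matrices of norm at most $h$. Hence
$$\mathbb P\Big(\max_{k\le t}\|g_k\|\le h\Big)\le(2h+1)^{d^2}\rho^t,$$
and (E) follows.

*Case 2: $G$ has a solvable subgroup of finite index.* Choose a prime $q\ge3$ that divides no $\det A_i$, so that reduction modulo $q$ is a homomorphism on $G$. Choose a normal subgroup $H$ of finite index that lies in its kernel and is upper triangular in some basis. Define the return times $\tau_k$ and blocks $u_k$ as in Section 3.2.

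Every eigenvalue $\chi$ of a nonsingular integer matrix $g$ satisfies $|\chi|\le\|g\|$ and $1\le|\det g|\le|\chi|\,\|g\|^{d-1}$. Thus
$$\big|\log|\chi|\big|\le d\log\|g\|. \tag{3}$$

Suppose that some diagonal entry $\chi$ satisfies $|\chi(u)|\ne1$ for some possible block $u$. Diagonal entries are multiplicative on $H$, so $\log|\chi(g_{\tau_k})|$ is a sum of $k$ independent, identically distributed terms. These terms are not identically zero, and by (3) they have finite variance.

By the law of large numbers or the central limit theorem, for small $c$ and large $k$ the sum has modulus at least $c\sqrt k$ with probability at least $3/4$. Also $\tau_k\le4k\,\mathbb E(\tau_1)$ with probability at least $3/4$. Together with (3), this gives (E).

Otherwise, every word $w$ in $H$, being a product of blocks, has all its eigenvalues on the unit circle. We apply Minkowski's congruence argument. Write $w=I+qB$ with $B$ integral. The spectral radius of $B$ is at most $2/q<1$, so the integer matrices $B^k$ tend to $0$. Hence $B$ is nilpotent and $w$ is unitriangular.

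Since $G/H$ is finite, every coset $\gamma$ contains a word $t_\gamma$, and we take $t_H=I$. By Schreier's lemma, the finitely many elements $t_{A_i\gamma}^{-1}A_it_\gamma$ generate $H$. If $v$ is a word in the coset inverse to $A_i\gamma$, then
$$t_{A_i\gamma}^{-1}A_it_\gamma=(vt_{A_i\gamma})^{-1}(vA_it_\gamma).$$
Both bracketed factors are words in $H$. So the generators, and hence all of $H$, are unitriangular.

Finally, a word of length $n$ telescopes into some $t_\gamma$ times $n$ of these generators. A product of $n$ unitriangular matrices from a finite set has norm $O(n^{d-1})$. This proves (U). ∎

### A.2 Correctness of the Bounds for Expanding Loops

**Proof of Lemma 5.** Let $x$ be reachable with $\|x\|\le h$. By (1), there are words $w_1,\dots,w_d$ of length less than $d$ such that the matrix $X$ with columns $w_jx$ is nonsingular. It is integral with entries $O(h)$, so $\|X^{-1}\|\le Ch^{d-1}$. For every matrix $g$,
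$$\|g\|\le\|gX\|\,\|X^{-1}\|\le Ch^{d-1}\max_j\|gw_jx\| .$$

Take $t=\lceil C'\log^2h\rceil$ with $C'$ large. By (E), for some $j$ the event $\max_{k\le t}\|g_kw_jx\|>h$ has probability at least $1/(2d)$. A run from $x$ begins with $w_j$ with probability at least $p_*^d$. So it leaves the ball of radius $h$ within $t+d$ steps with probability at least $p_*^d/(2d)$. The Markov property gives the stated bound.

For $n=\lceil C''\log^2h\rceil$, the bound implies $\sum_{k\le n}\mathbb E\|x_k\|^2\ge h^2/2$. So $\mathbb E\|x_k\|^2$ is not polynomially bounded. If the loop is reduced for forms of finite order, then all rational forms have finite order by Lemma 2(c). Such a loop is not expanding, and Lemma 4 gives (U). ∎

**Proof of Lemma 6.** All constants below are independent of $b$. Put $N(x)=\|x\|+b$ and $Z(x)=\mu(x)+2b$. Then $Z\le CN$ and $N(A_ix)\le CN(x)$.

Call $x$ *safe* if $\mu(wx)>-b$ for all $|w|\le d$. For safe $x$ and $j\le d$, the positive numbers $\mu(wx)+b$ with $|w|=j$ have mean $\mu(x)+b$. Each is therefore at most $p_*^{-d}(\mu(x)+b)$. Since the forms $\mu w$ with $|w|<d$ span the dual space,
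$$N(x)\le CZ(x)\quad\text{for safe }x. \tag{4}$$

Let $\sigma_0=0$. Let $\rho_j$ be the first $n\ge\sigma_j$ at which $x_n$ is unsafe, and put $\sigma_{j+1}=\rho_j+d$. These times may be infinite.

On $\{\sigma_j<T_b\}$, the process $Z(x_{n\wedge\rho_j})$, $n\ge\sigma_j$, is a positive martingale. Let $\Lambda_j\ge1$ be its supremum divided by its initial value. The maximal inequality gives $\mathbb P(\Lambda_j>\lambda\mid\mathcal F_{\sigma_j})\le1/\lambda$. Hence $\mathbb E(\Lambda_j^a\mid\mathcal F_{\sigma_j})\le1/(1-a)$ for $0<a<1$.

Use (4) before time $\rho_j$, and $N(A_ix)\le CN(x)$ for the remaining at most $d+1$ steps. This gives
$$N(x_n)\le C_0\Lambda_jN(x_{\sigma_j})\qquad(\sigma_j\le n\le\sigma_{j+1}). \tag{5}$$

The variable $\Lambda_j$ is determined at time $\rho_j$. If $\rho_j$ is finite, then $T_b\le\sigma_{j+1}$ with conditional probability at least $p_*^d$. So the numbers $e_j=\mathbb E(N(x_{\sigma_j})^a;\sigma_j<T_b)$ satisfy
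$$e_{j+1}\le\frac{C_0^a(1-p_*^d)}{1-a}\,e_j .$$
Choose $a$ so small that this factor is less than $1$. The intervals in (5) cover all times, so
$$\mathbb E\Big(\sup_{n<T_b}N(x_n)^a\Big)\le\frac{C_0^a}{1-a}\sum_je_j\le Ce_0\le C'b^a. \qquad∎$$

### A.3 Correctness of the Bounds for Virtually Unipotent Loops

**Proof of Lemma 7.** Choose an orthonormal basis $(\zeta_\alpha)$ of the span, in $L^2$, of the entries of $u_1-\bar u$. These variables are centered and have all moments. We can write
$$u_j=\bar u+\sum_\alpha\zeta_{\alpha,j}B_\alpha,\qquad B_\alpha=\mathbb E(\zeta_\alpha u_1),$$
with independent copies $(\zeta_{\alpha,j})_\alpha$. In the basis of (U), $\bar u$ is upper triangular and each $B_\alpha$ is strictly upper triangular. So $f(u_k\cdots u_1x)$ is a polynomial of degree less than $d$ in the $\zeta_{\alpha,j}$, and each monomial contains at most one factor from each block.

We prove $\|Q\|_q\le C\|Q\|_2$ for all polynomials $Q$ of this kind, by induction on the degree. Constants are trivial. Grouping monomials by their last block gives
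$$Q=\mathbb E(Q)+\sum_j\Delta_j,\qquad \Delta_j=\sum_\alpha\zeta_{\alpha,j}Q_{\alpha,j},$$
where $Q_{\alpha,j}$ has lower degree and depends only on earlier blocks. By independence and the induction hypothesis,
$$\|\Delta_j\|_q^2\le C\sum_\alpha\|Q_{\alpha,j}\|_2^2=C\|\Delta_j\|_2^2 .$$
The $\Delta_j$ are martingale differences. Burkholder's inequality [4] states that $\|\sum_j\Delta_j\|_q\le C\|(\sum_j\Delta_j^2)^{1/2}\|_q$. With the triangle inequality in $L^{q/2}$, it yields
$$\|Q-\mathbb E(Q)\|_q^2\le C\sum_j\|\Delta_j\|_q^2\le C'\,\mathrm{Var}(Q). \qquad∎$$

**Proof of Lemma 8.** (a) A form of weight $-\infty$ vanishes on all states of the sampled chain, and the claim is then clear. Let $r=\operatorname{wt}f\ge0$. As $\bar u$ is unipotent, $f\bar u^{\,t}=\sum_{j<d}t^jf_j$ for all $t\in\mathbb N$, with fixed forms $f_j$ and $f_0=f$. By Jensen's inequality,
$$\|f(\bar u^{\,t}\hat x_k)\|_2\le\|f(\hat x_{k+t})\|_2=O(k^{r/2})\qquad(0\le t\le dk).$$
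Take $t=0,k,\dots,(d-1)k$ and invert the Vandermonde matrix of $0,1,\dots,d-1$. This gives $\|k^jf_j(\hat x_k)\|_2=O(k^{r/2})$, that is, $\operatorname{wt}f_j\le r-2j$. Since $f(\bar u-I)=\sum_{j\ge1}f_j$, the second inequality follows.

Next,
$$\mathbb E\big((f(\hat x_{k+1})-f(\hat x_k))^2\big)=\mathbb E(f(\hat x_{k+1})^2)-\mathbb E(f(\hat x_k)^2)-2\,\mathbb E\big(f(\hat x_k)\,f((\bar u-I)\hat x_k)\big).$$
The first difference is a polynomial of degree at most $r-1$. The last term is $O(k^{r-1})$ by Cauchy–Schwarz. The left side is at least $\mathbb P(u_1=u)\,\mathbb E(f((u-I)\hat x_k)^2)$, which proves the first inequality.

(b) Let $\operatorname{ord}f=r\ge0$, the case $-\infty$ being trivial. Block lengths have exponential tails. So for a large constant $C_1$ we have $\mathbb P(\tau_K\ge n)\le e^{-cn}$ whenever $n>C_1K$. Since $|f(x_n)|\le Cn^d$,
$$\sum_{k\le K}\mathbb E(f(\hat x_k)^2)\le\sum_{n\le C_1K}\mathbb E(f(x_n)^2)+C\sum_{n>C_1K}n^{2d}e^{-cn}=O(K^{r+1}).$$
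Hence $\operatorname{wt}f\le r$.

The martingale $M_{n\wedge\tau_k}$ is dominated by $C(1+\tau_k)^d\in L^2$, and $\tau_k\ge k$. So $\mathbb E(M_{\tau_k}^2)\ge\mathbb E(M_k^2)\ge ck^m$, which gives $\operatorname{wt}\mu=m$. ∎

**Proof of Lemma 9.** (a) We may assume $r\ge0$. The rational forms of order at most $r$ make up a vector space. Fix a basis $f_1,\dots,f_e$. By Lemma 2(c), $fw$ lies in this space, so
$$|f(wx)|\le C(1+|w|)^d\max_j|f_j(x)| .$$
Lemmas 7 and 8(b) give $\|f_j(\hat x_k)\|_q=O(n^{r/2})$ for all $k\le n$ and every fixed $q$.

By Markov's inequality and a union bound, the following hold outside an event whose probability decays faster than every power of $n$. We have $|f_j(\hat x_k)|\le n^{r/2+\varepsilon/2}$ for all $j$ and all $k\le n$, and the first $n+1$ blocks have length at most $\log^2n$. In that case $x_n=w\hat x_k$ with $k\le n$ and $|w|\le\log^2n$, so $|f(x_n)|\le n^{r/2+\varepsilon}$ for large $n$. On the exceptional event we use $|f(x_n)|\le Cn^d$. This proves (a).

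For (b) and (c), restrict all forms to the span of the states that the sampled chain can reach. Choose a basis $z_1,z_2,\dots$ of these forms, of weights $r_i\ge0$, such that for every $j$ the forms of weight at most $j$ are spanned by the $z_i$ with $r_i\le j$. Give $z_i$ degree $r_i$, and define
$$\mathcal L\phi(x)=\mathbb E(\phi(u_1x))-\phi(x).$$

By Lemma 8(a), $z_i(ux)=z_i(x)+\eta_i$, where $\eta_i$ has degree at most $r_i-1$ and its mean has degree at most $r_i-2$. Expand a monomial. A term with exactly one factor $\eta_i$ loses two degrees after taking the mean. A term with at least two such factors has already lost two. Hence *$\mathcal L$ lowers the degree of every polynomial by at least $2$*. Also, forms of weight $0$ are fixed by every block, so polynomials of degree $0$ are constant along the sampled chain.

(b) Let $x$ be a state of the sampled chain. Since $f^2$ has degree $2r$,
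$$Q_x(k):=\mathbb E(f(u_k\cdots u_1x)^2)=\sum_{j\le r}\binom kj\mathcal L^j(f^2)(x).$$
The polynomial $\mathcal L^r(f^2)$ has degree $0$, so its value $\lambda$ does not depend on $x$. Taking $x=x_0$ shows $\lambda>0$. For every integer $j\ge1$,
$$\sum_{i=0}^r(-1)^{r-i}\binom ri Q_x(ij)=\lambda j^r .$$
Thus $Q_x(k)\ge2^{-r}\lambda j^r$ for some $k\le rj$.

By Lemma 7 with $q=4$ and the Paley–Zygmund inequality, $|f(u_k\cdots u_1x)|\ge cj^{r/2}$ with probability at least some $c_0>0$, uniformly in $x$ and $j$. By Markov's inequality, for large $C$ the total length of $rj$ blocks exceeds $Cj$ with probability at most $c_0/2$.

Finally, given $\mathcal F_n$, a sampling time occurs within $|G/H|$ steps with probability at least $p_*^{|G/H|}$. Apply the above from that time, with $j$ a small constant multiple of $t$.

(c) Let $R>r$ be a common multiple of the positive $r_i$, and put
$$\Phi=1+\sum_{r_i>0}z_i^{2R/r_i}.$$
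On the states of the sampled chain, a polynomial of degree at most $j$ is bounded by $C\Phi^{j/(2R)}$. Hence $|\mathcal L\Phi|\le C\Phi^{1-1/R}$, and $|f|^q\le C\Phi$ for $q=2R/r$.

Let $a_k=\max_{j\le k}\mathbb E(\Phi(\hat x_{j\wedge\kappa}))$, which is finite and at least $1$. Summing the expected increments and applying Hölder's inequality gives
$$a_k\le\Phi(x_0)+Ca_k^{1-1/R}\sum_{j<k}\mathbb P(\kappa>j)^{1/R}.$$
So $a_k^{1/R}=O(k^{1-r/(2R)})$, that is, $a_k=O(k^{R-r/2})$. Since $R-r/2=(q-1)r/2$, the claim follows. ∎

### A.4 Correctness of the Termination Results

**Proof of Theorem 1(a).** If $m=0$, the loop is fair and $Y_n$ is constant, so there is nothing to prove. Let $1\le m<\infty$. Since $Y_n-M_n=\sum_{k<n}D_k$, we have
$$\operatorname{ord}(\ell-\mu)\le\operatorname{ord}\delta+2\le m-1 .$$
Reduce the loop for $\{\mu,\ell\}$. It is virtually unipotent by Lemma 5, and $\operatorname{wt}\ell=\operatorname{wt}\mu=m$ by Lemma 8(b). Put $\theta_n=\mathbb P(T>n)$, $\beta=m/2-1/4$ and
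$$K_n=Y_0+\mathbb E(|Y_T|;T\le n)+\sum_{k<n}\mathbb E(|D_k|;T>k).$$

*Step 1: $\theta_n\le CK_n(n+1)^{-m/2}$.* Let $h_j=2^{jm/2}$, $\sigma_0=0$, and $\sigma_j=\inf\{k:Y_k\ge h_j\}$ for $j\ge1$. Optional stopping of $M$ at $\sigma_j\wedge T\wedge n$ gives
$$\mathbb P(\sigma_j\le n,\ \sigma_j<T)\le CK_n/h_j. \tag{6}$$
For $j=0$ this holds because $K_n\ge Y_0>0$.

Apply Lemma 9(b) to $\ell$ on consecutive intervals of length $C2^j$. On $\{\sigma_j<\infty\}$ we obtain
$$\mathbb P\big(|Y_k|<h_{j+1}\text{ for all }\sigma_j\le k<\sigma_j+t\ \big|\ \mathcal F_{\sigma_j}\big)\le Ce^{-ct2^{-j}}. \tag{7}$$

Let $n\ge2$ and $J=\lfloor\log_2n\rfloor$. Suppose that $T>n$ and $\sigma_J>n$. The intervals $[\sigma_j,\sigma_{j+1})$ with $j<J$ then cover $\{0,\dots,n\}$. Since $\sum_i1/(2i^2)<1$, one of them contains at least $n/(2(J-j)^2)$ of these times, and at those times $0<Y_k<h_{j+1}$. By (6) and (7), with $i=J-j$,
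$$\theta_n\le\frac{CK_n}{h_J}\Big(1+\sum_{i\ge1}2^{im/2}e^{-c2^i/i^2}\Big)\le C'K_nn^{-m/2}.$$
The cases $n\le1$ are absorbed into the constant.

*Step 2: $K_n$ is bounded.* Apply Lemma 9(a) with $\varepsilon=1/4$ to the forms $\mu A_i-\mu$, of order at most $m-1$, and to $\delta$, of order at most $m-3$. This gives
$$\mathbb E(|M_T-M_{T-1}|;T\le n)\le\mathbb E((T\wedge n)^\beta)+C \tag{8}$$
and
$$\mathbb E(|D_k|;T>k)\le(k+1)^{\beta-1}\theta_k+C(k+1)^{-2}.$$
Also $|Y_T|\le|M_T-M_{T-1}|+|D_{T-1}|$, because $Y_{T-1}>0\ge Y_T$. Together with Step 1,
$$K_n\le C+C\sum_{k<n}(k+1)^{\beta-1}\theta_k\le C+C'\sum_{k<n}(k+1)^{-5/4}K_k .$$
The discrete Gronwall inequality shows that $K_n$ is bounded. Hence $\theta_n=O(n^{-m/2})$.

*Step 3: the lower bound.* Assume $D_n\ge0$ for $n<T$, and let $\kappa=\inf\{k:\tau_k\ge T\}$. Since $\tau_k\ge k$,
$$\mathbb P(\kappa>k)=\mathbb P(T>\tau_k)\le\theta_k=O(k^{-m/2}).$$
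The submartingale $Y_{n\wedge T\wedge\tau_k}$ is dominated by $C(1+\tau_k)^d$. Optional stopping, Hölder's inequality and Lemma 9(c) give
$$Y_0\le\mathbb E(\ell(\hat x_k);\kappa>k)\le C\big(k^{m/2}\,\mathbb P(\kappa>k)\big)^{1-1/q}.$$
Therefore $\theta_k\ge\mathbb P(\kappa>k)\ge ck^{-m/2}$. ∎

**Proof of Theorem 1(b).** Put $h=\exp(n^{1/3})$ and $b=\sqrt h$. If $T>n$, then $\sum_{k<n}|D_k|\ge b$ or $T_b>n$. As $\delta$ has finite order, the first event has probability at most $Cn^C/b$.

For the second event, reduce the loop for $\{\mu\}$. Since $m=\infty$, the reduced loop is not virtually unipotent, so it is expanding. Either its state leaves the ball of radius $h$ before $T_b$, or it stays in that ball up to time $n$. Lemmas 6 and 5 give
$$\mathbb P(T_b>n)\le C(b/h)^a+C\exp(-cn/\log^2h).$$
All three terms are $O(\exp(-c'n^{1/3}))$. ∎

**Proof of Theorem 2.** For fair loops, all claims follow from Theorem 1. If the drift is negligible and the loop is not fair, then $m\ge\operatorname{ord}\delta+3\ge3$, and Theorem 1 gives PAST.

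Now let the drift be non-positive and the loop not fair. For $n<T$ we have $M_n\ge Y_n>0$. So $T$ is at most the stopping time of the fair loop with guard $\mu$. This gives the upper bounds, and PAST when $m\ge3$.

It remains to treat $m\le2$. We first show
$$\mathbb E(|M_T-M_{T-1}|;T<\infty)<\infty. \tag{9}$$
For $m=0$ this holds because $M$ is constant. For $m\in\{1,2\}$, Lemma 9(a) applies to the loop reduced for $\{\mu\}$ and gives (8). The right side of (8) is bounded, since $\mathbb P(T>n)=O(n^{-m/2})$ and $\beta<m/2$.

Choose a positive integer $K$ such that $K\delta$ is integral, and let $J_n=\#\{k<n:D_k\ne0\}$. For $n<T$ we have $KM_n>J_n$. Hence
$$J_{T\wedge n}\le KM_{T\wedge n}+1+K|M_T-M_{T-1}|\,\mathbf 1_{\{T\le n\}} .$$
Taking expectations and using (9) gives $\mathbb E(J_T)<\infty$.

Divide time into windows $[jd,(j+1)d)$. By Lemma 2(a), given $\mathcal F_{jd}$, the $j$-th window contains a time with $D_k\ne0$ with probability at least $p_*^d$. All but at most one of the windows that begin before $T$ lie entirely before $T$. Therefore
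$$p_*^d\sum_j\mathbb P(T>jd)\le\mathbb E(J_T)+1<\infty,$$
and the loop is PAST. ∎

**Proof of Theorem 3.** (a) For $f=\mu$ and $f=\delta$, the function (2) can be computed in lowest terms in polynomial time. It is zero exactly when $\operatorname{ord}f=-\infty$. Otherwise, test its denominator for a root in $(0,1)$ by Sturm's theorem, and find the multiplicity of the root $1$. Lemma 2(b) gives the order, and Theorem 2 gives the verdict.

(b) Let $U$ be the space of $x\in\mathbb Q^d$ with $\delta(wx)=0$ for all words $w$. It is computable, since words of length less than $d$ suffice. Define
$$W=\{x\in U:\mathbb E(\ell(g_nx)^2)=O(n^2)\}.$$
This is a subspace, and it has the stated property by Theorem 2. Membership in $W$ is decidable by the computation in (a).

We shrink $U$ until it equals $W$. If all basis vectors of $U$ lie in $W$, we stop. Otherwise, let $Q_n$ be the positive semidefinite matrix of $x\mapsto\mathbb E(\ell(g_nx)^2)$ in this basis. The matrix function $Q(z)=\sum_nQ_nz^n$ is rational. Let $R$ be the least positive pole of its trace, and $k$ its multiplicity. By Lemma 2(b), either $R<1$, or $R=1$ and $k\ge4$.

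On $[0,R)$ the entries of $Q(z)$ are bounded by its trace. So
$$Q^*=\lim_{z\uparrow R}(R-z)^kQ(z)$$
is a nonzero positive semidefinite matrix with computable algebraic entries. Every $x\in W$ satisfies $x^\top Q^*x=0$, hence $Q^*x=0$. Replace $U$ by the space of rational vectors in the kernel of $Q^*$. It contains $W$ and has smaller dimension, so the procedure stops. ∎

**Proof of Theorem 4.** It is undecidable whether some product of given integer $3\times3$ matrices $B_1,\dots,B_s$ is zero [17]. Let the integer $\Gamma\ge1$ bound their norms, and put $K=4\Gamma^2$. For a matrix $Z$, let $S(Z)$ be the sum of the squares of its entries.

Consider the loop with guard $y>0$, initial values $y=1$ and $Z=I$, and body
$$(y,Z)\gets(y\pm S(Z),\ KB_iZ),$$
where the sign and $i$ are uniform and independent. In terms of $y$ and the pairwise products of the entries of $Z$, the updates are integer matrices, and $\sum_ip_i\,\ell A_i=\ell$.

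If some product of the $B_i$ is zero, the loop follows it with positive signs with positive probability. Afterwards $y$ stays positive and constant, so the loop is not AST.

Suppose that no product is zero. The step sizes $S_k=S(Z_k)$ then satisfy $K^{2k}\le S_k\le3(K\Gamma)^{2k}$, and so $y_n\le4(K\Gamma)^{2n}$. Put $n'=\lfloor3n/2\rfloor$. If $S_k<y_k$ for all $k\in[n,n']$, then $y$ at most doubles in each of these steps, and
$$K^{3n-1}\le S_{n'}<y_{n'}\le2^n\cdot4(K\Gamma)^{2n}.$$
This implies $2^n<4K$, which fails for large $n$.

So for large $n$, every run has a first time $k\in[n,n']$ with $S_k\ge y_k$. A negative sign at that time ends the loop if it is still running. Hence
$$\mathbb P(T>n'+1)\le\tfrac12\,\mathbb P(T>n).$$
Since $n'+1\le1.6n$ for large $n$, we get $\mathbb P(T>n)=O(n^{-\log2/\log1.6})$. The exponent exceeds $1$ in modulus, so the loop is PAST.

Thus AST and PAST are each equivalent to the absence of a zero product. ∎
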